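# The Cost of Undoing Sign Flips: Root-Gradient Lower Bounds for Non-Convex Federated Learning on Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A worker that only reverses or rescales its update still reveals the line on which the update lies. The DRAG algorithm exploits this by repairing such updates with gradients computed on a trusted root dataset. We ask how many root gradients any repair requires. The objective is the average of all workers' smooth, non-convex, heterogeneous losses. We prove that three known attackers, who send exact gradients and only choose their signs, force $\Omega(\varepsilon^{-4}/\log^2(1/\varepsilon))$ root gradient evaluations to find an $\varepsilon$-stationary point. The bound holds for every server, with unlimited communication and sample reuse, in dimension $O(\varepsilon^{-2})$. With six attackers and one more factor $\sqrt{\log(1/\varepsilon)}$, it extends to any number of full-gradient local steps followed by multiplication by a nonzero scalar. SGD on root samples alone uses $O(\varepsilon^{-4})$ evaluations. Hence, at a fixed attacker fraction, the workers save the server only logarithmic factors in the worst case.

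## I. Introduction

In federated learning (FL), a parameter server (PS) trains a model from updates that workers compute on their own data. The arrangement is attractive because the workers do the computation. When some of them are malicious, a common defense gives the PS a *root dataset* on which it computes trusted gradients [2].

Zhu, Zhang, Liu and Wang [1] apply this idea to non-IID data and to an attack that multiplies each malicious update by a positive or negative scalar. Their divergence-based adaptive aggregation (DRAG) restores the length of an update from a root reference direction, and turns the update around if it diverges too far. They credit its advantage over FLTrust [2] to keeping the attackers' information. This paper determines, up to logarithms, what that information is worth in the worst case. Two obstacles stand in the way.

**Challenge 1: Only signs are hidden.** Standard non-convex lower bounds conceal a sequence of directions. A gradient exposes its direction even if its sign is wrong. We need exponentially many problems whose local gradients agree up to sign *at every point*, but whose stationary points differ.

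**Challenge 2: Local steps leak signs.** Several gradient steps on $F$ and on $-F$ generally produce non-parallel updates, because the trajectories bend. A scalar applied afterwards cannot hide the difference.

**Our contributions:** Let $\delta\le 1/2$ be the fraction of attackers. We work under the smoothness, variance and heterogeneity assumptions of [1], with parameters $L,\sigma_L,\sigma_G$ and initial gap $\Delta$. The PS accesses root samples through their gradients.

- With one local step and small $\varepsilon$, three or more sign-flipping workers force $\tilde\Omega(\delta^3L\Delta\sigma_L^2/\varepsilon^4)$ root gradient evaluations (Theorem 1).
- With six or more attackers, the same holds for the scalar attack of [1], for any number of full-gradient local steps of size at most $1/L$ (Theorem 2).
- With one local step and $\sigma_G=O(\sigma_L)$, a PS that *discards* the known attackers matches the bound up to logarithms. Against sign flips, $\tilde O(\varepsilon^{-2})$ reused root samples per attacker also suffice (Theorem 3). The root dataset can therefore be much smaller than the computation performed on it.

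## II. Related Works

Trusted server data is used by FLTrust [2], Zeno [3] and ByGARS [4], the last of which also considers multiplicative attacks. The convergence theorem of [1] concerns the attack-free algorithm. A later paper [5] analyzes the root-based version under further assumptions on the norms and angles of benign updates. These works propose and analyze particular rules.

Without trusted data, heterogeneity and arbitrary attackers cause an error floor [6]. Shi et al. [7] give nearly matching complexity bounds for reaching the floor with robust aggregators. Our bounds concern accuracies that require trusted data, and a much weaker attacker.

The closest lower bound is the $\Omega(\varepsilon^{-4})$ bound of Arjevani et al. [8], which matches SGD [9]. Its noise conceals the next direction of a chain. The recent finite-sum construction of [10] also conceals directions. Neither covers an algorithm that receives exact gradients up to sign for free, and we know of no earlier $\varepsilon^{-4}$ bound that does.

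We borrow three ideas. Hiding a path in a background slope goes back to [11] and is used for stationary points in [12]. Our square-root tree coordinates come from Bourgain's embedding [13]. The use of biased coins and Fano's inequality follows [14].

Section III gives the model, Section IV the construction, and Section V the theorems. Section VI concludes, and the Appendix contains the proofs.

## III. System Model

Worker $m\in\{1,\dots,M\}$ has a data distribution $\mathcal D_m$. As in [1], the objective includes every worker's data:
$$f(\theta)=\frac1M\sum_{m=1}^M F_m(\theta),\qquad F_m(\theta)=\mathbb E_{z\sim\mathcal D_m}F_m(\theta;z).$$

In each round, the PS sends a point to each worker. The worker takes $U$ gradient steps on $F_m$ with stepsize $\eta$ and returns its displacement. A fixed set of $A=\delta M$ workers is malicious. We consider two attacks.

- In the **sign attack**, $U=1$ and each attacker multiplies its update by $\pm1$.
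- In the **scalar attack** of [1], $U$ is arbitrary and each attacker multiplies its finished update by a nonzero real number.

The factors may change from round to round.

The PS may be randomized, knows who the attackers are, and may use any finite number of rounds. It holds unlimited independent samples from each $\mathcal D_m$, labeled by $m$. A **root evaluation** returns $\nabla F_m(\theta;z)$ for a point and a stored sample of its choice. Samples may be reused, and there is no other access to them. This model includes DRAG and FLTrust.

The PS *succeeds* if its output satisfies $\|\nabla f(\hat\theta)\|\le\varepsilon$ with probability at least $1/2$. Its cost $N$ is its maximum number of root evaluations.

Below, $c$ and $K$ denote small and large positive absolute constants, whose values may change between occurrences.

## IV. The Hidden-Path Construction

A known slope pushes the model toward the root of a binary tree. Gates along one secret path reverse this slope, so that stationary points occur only at the end of the path. The attackers' signs determine which gates are used.

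### A. Definitions

Fix a depth $n\ge6$. Nodes are binary strings $v$ of length $|v|\le n$, and leaves have length $n$. We write $v\preceq\ell$ if $v$ is a prefix of $\ell$. Set
$$D=\sqrt{\log n},\qquad \Lambda=50,\qquad \tau_j=j\Lambda+30,\qquad \rho(z)=\sqrt{1+\|z\|^2}.$$
The model is $\theta=(D\tau,x)\in\mathbb R\times\mathbb R^q$, where $\tau$ serves as a clock. Gradients are taken with respect to $\theta$.

*1) Branches:* Each leaf is assigned a curve.

**Lemma 1.** *For some $q\le Kn\log n$, there are $C^1$ curves $y_\ell:\mathbb R\to\mathbb R^q$, smooth except at one common time and with $y_\ell(0)=0$, such that:*

*(a) $\|\dot y_\ell\|,\|\ddot y_\ell\|\le KD$.*

*(b) If $\ell,\ell'$ first differ in bit $j$, then $y_\ell=y_{\ell'}$ for $\tau\le\tau_j$, and $\|y_\ell-y_{\ell'}\|\ge\tau-\tau_j-1$ for all $\tau$.*

*(c) $\langle y_\ell-y_{\ell'},\dot y_\ell-\dot y_{\ell'}\rangle\ge\|y_\ell-y_{\ell'}\|-1$ for all $\ell,\ell',\tau$.*

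*2) Levels:* Put $t_v=\tau-|v|\Lambda$ and $\rho_\ell=\rho(x-y_\ell(\tau))$. The following function measures how far the model has entered the subtree of $v$:
$$\phi_v=t_v+\log\Big(2^{|v|-n}\sum_{\ell\succeq v}e^{-8(\rho_\ell-1)}\Big).\tag{1}$$
A node is *active* at $\theta$ if $-2<\phi_v<\Lambda+1$. It is *open* if $-1\le\phi_v\le\Lambda$. For the root $\emptyset$, the lower bounds in both definitions are omitted.

**Lemma 2.** *Each $\nabla\phi_v$ is bounded by $K$ and is $K$-Lipschitz. Two distinct nodes that are active at the same point are either siblings, or parent and child.*

*3) Gates:* Fix a smooth function $b$ with $b(-2)=0$ and $0\le b'\le2$, such that $b'=2$ on $[-1,\Lambda]$ and $b'=0$ outside $(-2,\Lambda+1)$. For $v\neq\emptyset$, let $G_v=b(\phi_v)$. Let $G_\emptyset=b_0(\phi_\emptyset)$, where $b_0(u)=2u$ for $u\le\Lambda$ and $b_0'=b'$ for $u\ge\Lambda$. A secret leaf $a$ defines
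$$f_a=\tau-\sum_{v\preceq a}G_v.\tag{2}$$

The next lemma excludes unwanted stationary points everywhere, including far from the curves.

**Lemma 3.** *Fix a point at which the leaf $a$ is inactive. For $v\preceq a$, let $\beta_v\ge0$, with $\beta_v=0$ for inactive $v$ and $\beta_v\ge2$ for open $v$. Then*
$$\Big\|\nabla\tau-\sum_{v\preceq a}\beta_v\nabla\phi_v\Big\|\ge c/D.$$
*In particular, $\|\nabla f_a\|\ge c/D$ there. Also, $\|\nabla\phi_v\|\ge c/D$ wherever a node $v$ is active.*

### B. Instance Description

**Step 1:** Color the nodes with three colors, giving the children of each node the two colors that it does not have. By Lemma 2, at most one node of each color is active at any point.

**Step 2:** Let $s_v=-1$ if $v\preceq a$, and $s_v=1$ otherwise. Then $f_a=H+P_1+P_2+P_3$, where
$$H=\tau-G_\emptyset-\frac12\sum_{v\ne\emptyset}G_v,\qquad P_i=\frac12\sum_{v\neq\emptyset\text{ of color }i}s_vG_v.\tag{3}$$
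The function $H$ does not depend on $a$. At each point, $\nabla P_i$ depends on $a$ only through its sign.

**Step 3:** Form three groups of $A_0=\lfloor A/3\rfloor$ attackers. Workers in group $i$ receive the loss $\bar F_m=MP_i/A_0$. All other workers receive $\bar F_m=MH/(M-3A_0)$, with noiseless samples. The average loss is $f_a$.

A sample in group $i$ consists of independent signs $z_v$ with $\mathbb Ez_v=\lambda s_v$, where $0<\lambda\le1$. Its loss is obtained from $\bar F_m$ by replacing $s_v$ with $z_v/\lambda$.

**Step 4:** Each attacker reports the update it would have computed if every $s_v$ were $+1$. This is a sign attack, and it makes all workers' responses independent of $a$.

### C. Hiding Signs from Local Updates

For $U>1$, we replace each gate by a stack of thin layers. Each layer is a function of the signed distance to a hypersurface, so gradient descent on it follows a straight line. Even and odd layers go to different groups, giving six groups in total. Reversing a layer changes the length and orientation of a local update, but preserves its line. Appendix E gives the details.

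## V. Complexity Analysis

**Assumption 1** (Smoothness and Initial Gap). *Every $\nabla F_m$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Noise and Heterogeneity). *Sample gradients are unbiased, and for all $m$ and $\theta$,*
$$\mathbb E\|\nabla F_m(\theta;z)-\nabla F_m(\theta)\|^2\le\sigma_L^2,\qquad\|\nabla F_m(\theta)-\nabla f(\theta)\|\le\sigma_G.$$

Write $R=\delta L\Delta/\varepsilon^2$.

**Theorem 1.** *Let $3\le A\le M/2$, $R\ge K$ and $\varepsilon\sqrt{\log R}\le c\delta\sigma_G$. Suppose a PS succeeds against every sign attack, on all instances of dimension at most $KR$ that satisfy Assumptions 1 and 2. Then*
$$N\ge\frac{cR}{\log R}\Big(1+\frac{\delta^2\sigma_L^2}{\varepsilon^2\log R}\Big).$$

**Theorem 2.** *Let $6\le A\le M/2$, $U\ge1$ and $0<\eta\le1/L$. Under the other conditions of Theorem 1, success against every scalar attack requires*
$$N\ge\frac{cR}{(\log R)^{3/2}}\Big(1+\frac{\delta^2\sigma_L^2}{\varepsilon^2\log R}\Big).$$
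*If $\eta\le1/(8LU)$, as in [1], attack factors with absolute value in $[3/4,4/3]$ suffice.*

**Theorem 3.** *Let $U=1$ and $1\le A\le M/2$, and let Assumptions 1 and 2 hold.*

*(i) A PS that ignores the attackers' messages succeeds with*
$$N\le K(1+R)\big(1+\delta^2(\sigma_L^2+\sigma_G^2)/\varepsilon^2\big).$$

*(ii) If $\varepsilon\ge4\delta\sigma_G$, then $N=0$ suffices.*

*(iii) Against the sign attack, a PS can succeed by reusing $K(1+\delta^2\sigma_L^2/\varepsilon^2)\log(2A+AL\Delta/\varepsilon^2)$ root samples per attacker.*

When $\sigma_G=O(\sigma_L)$, part (i) matches Theorem 1 within $O(\log^2R)$, including the dependence on $\delta$. Part (ii) shows that the condition on $\varepsilon$ is necessary up to the factor $\sqrt{\log R}$.

**Remark 1.** With root batch size $B$, DRAG makes $TUB$ root evaluations in $T$ rounds. Fix $\delta,L,\Delta,\sigma_L,\sigma_G>0$, and apply Theorem 2 to a uniformly chosen iterate. In the setting of that theorem, every rule with this budget has worst-case error
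$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2=\tilde\Omega\big((TUB)^{-1/2}\big).$$
Thus, under the attack of [1], the exponent of the $T^{-1/2}$ rate stated there for attack-free training cannot be beaten, however many workers supply exact gradients. Without attackers, exact gradients and $U=1$ give $O(1/T)$ with no root evaluations.

## VI. Conclusion

On heterogeneous non-convex problems, recovering the signs of a few workers' updates can take almost as many root gradients as replacing those workers altogether. This is a worst-case statement, and it does not conflict with the empirical gains of DRAG.

The logarithmic gaps remain open, as do the cases with fewer attackers than our theorems require. Our bounds also do not cover stochastic local steps, or a PS that evaluates root losses in addition to root gradients.

## Appendix

### A. Proof of Lemma 1

Fix a smooth convex function $h$ with $h(s)=0$ for $s\le0$ and $h(s)=s-\frac12$ for $s\ge1$. Put
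$$k(s)=\sqrt{h(s)^2-h(s-\Lambda)^2}.$$
This equals $h$ for $s\le\Lambda$, is positive for $s\ge1$, and equals $\sqrt{\Lambda(2s-\Lambda-1)}$ for $s\ge\Lambda+1$. So $k$ is smooth, and $|k'|+|k''|\le K/\sqrt{1+s}$ for $s\ge0$.

Take orthonormal vectors $e_v$ indexed by the nodes. For $\tau\le\tau_{n+1}$, define
$$Y_\ell(\tau)=\sum_{i=1}^nk(\tau-\tau_i)\,e_{\ell_1\cdots\ell_i}.$$
A harmonic sum gives $\|\dot Y_\ell\|,\|\ddot Y_\ell\|\le KD$. If $\ell,\ell'$ first differ in bit $j$, then $Z=Y_\ell-Y_{\ell'}$ satisfies
$$\|Z\|^2=2\sum_{i=j}^nk(\tau-\tau_i)^2=2h(\tau-\tau_j)^2.$$
Hence $\langle Z,\dot Z\rangle=\sqrt2\|Z\|$ for $\tau\ge\tau_j+1$.

We next reduce the dimension. Each pair of curves lies in a coordinate subspace of dimension $p\le2n$. The singular values of a $q\times p$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt q$, except with probability $2e^{-u^2/2}$ [15, Theorem II.13]. Take $u=3\sqrt n$ and a union bound over at most $4^n$ pairs. For $q=\lceil Kn/\zeta^2\rceil$, this gives a linear map $\Pi$ into $\mathbb R^q$ with
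$$|\langle\Pi X,\Pi X'\rangle-\langle X,X'\rangle|\le\zeta\|X\|\|X'\|$$
on each of these subspaces. Choose $\zeta=c/D$ so that $\zeta\le0.1$ and $\zeta\|\dot Z\|\le0.1$. Set $y_\ell=\Pi Y_\ell$.

For $\tau\ge\tau_j+1$, we have $\langle\Pi Z,\Pi\dot Z\rangle\ge1.3\|Z\|\ge\|\Pi Z\|>0$. So the distance between the two curves grows at rate at least one. For $\tau\le\tau_j+1$, the vector $Z$ is $h(\tau-\tau_j)$ times a fixed vector. There, $\langle\Pi Z,\Pi\dot Z\rangle\ge0$ and $\|\Pi Z\|\le1$.

Finally, continue each curve at constant velocity after $\tau_{n+1}$. Pairwise distances are convex in $\tau$ on this range, so their growth rates remain at least one. Properties (a)–(c) follow. ∎

### B. Proof of Lemma 2

By Lemma 1(a) and the scaling of the clock, each $\rho_\ell$ has gradient and Hessian bounded by $K$, except that the Hessian may not exist on one hyperplane. From (1),
$$\nabla\phi_v=\nabla\tau-8\,\mathbb E_{\ell\sim\nu}\nabla\rho_\ell,\tag{4}$$
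where $\nu_\ell\propto e^{-8\rho_\ell}$ on the leaves below $v$. The Hessian is $-8\mathbb E_\nu\nabla^2\rho_\ell+64\operatorname{Cov}_\nu(\nabla\rho_\ell)$. Since $\phi_v$ is $C^1$, the first claim follows.

Equation (1) also gives
$$\phi_v\le t_v,\qquad\phi_{\mathrm{parent}(v)}\ge\phi_v+\Lambda-1.\tag{5}$$
So an ancestor two or more levels above an active node has level greater than $2\Lambda-4$, and is inactive.

Now suppose that two active nodes are incomparable and are not siblings. Let $v,v'$ be the children of their last common ancestor. One of the active nodes lies strictly below one of these, say $v$. By (5), $\phi_v>\Lambda-3$ and $\phi_{v'}>-2$. Their sum is positive, and $t_v=t_{v'}>47$.

By Lemma 1(b), curves below $v$ are at distance at least $t_v-31$ from curves below $v'$. Bounding each average in (1) by its largest term gives
$$\phi_v+\phi_{v'}\le2t_v-8(t_v-33)=264-6t_v<0.$$
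This is a contradiction. ∎

### C. Proof of Lemma 3

Let $g=\nabla\tau-\sum_{v\preceq a}\beta_v\nabla\phi_v$ and $\beta=\sum_{v\preceq a}\beta_v$. We find a vector $W=(D,\xi)$ with $\|\xi\|\le KD$ and $|\langle g,W\rangle|\ge1$, which proves the first claim. Every such vector satisfies $\langle\nabla\tau,W\rangle=1$.

If no node on the path is active, take $\xi=0$. Otherwise, let $v$ be the first active node on the path. Then $v\ne a$. By Lemma 2, the only other path node that can be active is its child $v'$.

**Case 1: $t_v\ge\Lambda+30$.** We first show that $\rho_\ell\ge4$ for all $\ell\succeq v$. By Lemma 1(b), a fraction at least $2^{-t_v/\Lambda}$ of the curves below $v$ coincide with $y_\ell$ at time $\tau$. So $\rho_\ell<4$ would give
$$\phi_v\ge t_v-24-(t_v/\Lambda)\log2>\Lambda+1,$$
although $v$ is active.

By (4), there is a distribution $\nu$ on the leaves below $v$ with
$$g=\nabla\tau-\beta\big(\nabla\tau-8\mathbb E_\nu\nabla\rho_\ell\big).$$
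Define a distribution $\mu_\ell=r\nu_\ell/\rho_\ell$, where $r$ is the normalizing constant. Then $r=\mathbb E_\mu\rho_\ell\ge4$. Put $\bar y=\mathbb E_\mu y_\ell$, and choose a unit vector $e$ with $\langle e,x-\bar y\rangle=\|x-\bar y\|$. Take $\xi=\mathbb E_\mu\dot y_\ell+e$. For independent $\ell,\ell'\sim\mu$,
$$\begin{aligned}
r\,\mathbb E_\nu\langle\nabla\rho_\ell,W\rangle
&=\mathbb E_\mu\langle x-y_\ell,\xi-\dot y_\ell\rangle\\
&\overset{(c1)}=\|x-\bar y\|+\tfrac12\mathbb E\langle y_\ell-y_{\ell'},\dot y_\ell-\dot y_{\ell'}\rangle\\
&\overset{(c2)}\ge\|x-\bar y\|+\tfrac12\mathbb E_\mu\|y_\ell-\bar y\|-\tfrac12\\
&\overset{(c3)}\ge(r-2)/2\ \ge\ r/4.
\end{aligned}$$
Here (c1) is the symmetrized covariance identity, (c2) uses Lemma 1(c) and Jensen's inequality, and (c3) uses $\rho_\ell\le1+\|x-\bar y\|+\|y_\ell-\bar y\|$. Therefore $\langle g,W\rangle\ge1+\beta$.

**Case 2: $t_v<\Lambda+30$.** All curves below $v$ equal one curve $y$ near time $\tau$. With $z=x-y(\tau)$, we have locally
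$$\phi_v=t_v-8(\rho(z)-1),\qquad\phi_{v'}=\phi_v-\Lambda.$$
Thus $g=\nabla\tau-\beta\nabla\phi_v$. If $v$ or $v'$ is open, take $\xi=\dot y$. Then $\langle g,W\rangle=1-\beta\le-1$.

If neither is open, then $v\ne\emptyset$ and $-2<\phi_v<-1$. The parent of $v$ is inactive, and its level exceeds $\Lambda-3$ by (5). Its level is therefore at least $\Lambda+1$, and (5) gives $t_v\ge1$. It follows that $8(\rho(z)-1)>2$, so $\|z\|/\rho(z)>3/5$. Taking $\xi=\dot y+z/\|z\|$ gives
$$\langle\nabla\phi_v,W\rangle=1-8\|z\|/\rho(z)<0.$$
Hence $\langle g,W\rangle\ge1$.

For the last claim of the lemma, let $v$ be any active node. In Case 1, use the distribution in (4) to obtain $\langle\nabla\phi_v,W\rangle\le-1$. In Case 2, the choice $\xi=\dot y$ gives $\langle\nabla\phi_v,W\rangle=1$. ∎

### D. Proof of Theorem 1

**Scaling.** At most three gates have nonzero gradient at any point. So $\nabla\bar F_m$ is bounded by $K/\delta$ and is $(K/\delta)$-Lipschitz. A sample gradient involves at most one $z_v$, so its variance is at most $(K/\delta)^2(\lambda^{-2}-1)$.

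All gates are at most $K$, and the non-root gates are nonnegative. Also, $G_\emptyset(0)=0$, and $G_\emptyset\le2\tau$ for $\tau<0$. Hence $f_a(0)\le0$ and $\inf f_a\ge-Kn$.

Set $F_m(\theta)=(\alpha/\gamma)\bar F_m(\gamma\theta)$, and scale the sample losses in the same way. Choose $\alpha=K_0D\varepsilon$, where $K_0$ is a large absolute constant. By Lemma 3,
$$\|\nabla f(\theta)\|\le\varepsilon\quad\Longrightarrow\quad a\text{ is active at }\gamma\theta.\tag{6}$$
Next choose
$$\gamma=\frac{\delta L}{K\alpha},\qquad\lambda^{-2}=1+\Big(\frac{\delta\sigma_L}{K\alpha}\Big)^2,\qquad n=\Big\lfloor\frac{cR}{\log R}\Big\rfloor.$$
The first two choices give the smoothness and variance bounds. Since $D^2\le\log R$, the initial gap is at most $K\alpha^2n/(\delta L)\le\Delta$, and the heterogeneity is at most $K\alpha/\delta\le\sigma_G$. The dimension is at most $KR$.

**Information.** Draw $a$ uniformly, and condition on the internal randomness of the PS. The workers' responses are fixed functions of the queries, so they add no information about $a$.

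A root evaluation reveals at most one coordinate $z_v$ of one sample, and the query determines which one. A previously seen coordinate adds nothing. Given $a$ and the past, a new coordinate is a sign with mean $\pm\lambda$. Its relative entropy from a fair sign is at most its $\chi^2$-divergence, which is $\lambda^2$. By the chain rule, the transcript contains at most $N\lambda^2$ nats about $a$.

By (6) and Lemma 2, a successful output determines the first $n-1$ bits of $a$. Fano's inequality gives
$$\tfrac12(n-1)\log2\le N\lambda^2+\log2.$$
Thus $N\ge cn\lambda^{-2}$, which is the claimed bound. ∎

### E. Proof of Theorem 2

**Layers.** Add a coordinate $w$ to the model. Fix an absolute constant $Q\ge1$ with $\|\nabla\phi_v\|\le Q/100$, and put
$$\tilde\phi_v=\phi_v+\tfrac14\tanh(4Qw),\qquad\omega=c_1/D,\qquad\varsigma=5Q\omega/4.$$
The absolute constant $c_1\le1/(40Q)$ will be chosen small.

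For $v\ne\emptyset$ and each integer $j$ with $j\varsigma\in[-\frac32,\Lambda+\frac12]$, let $\Sigma_{v,j}=\{\tilde\phi_v=j\varsigma\}$. Its *tube* is its closed $\omega$-neighborhood. Since $\|\nabla\tilde\phi_v\|\le1.01Q$, we have $|\tilde\phi_v-j\varsigma|<\varsigma\le1/32$ on the tube. So $v$ is active throughout the tube. Moreover, distinct tubes with the same color of $v$ and the same parity of $j$ are disjoint. This defines six classes of disjoint tubes.

We use the standard normal coordinates on a tube [16], and verify the required bounds directly. By Lemma 3, $\|\nabla\tilde\phi_v\|\ge c/D$ on $\Sigma=\Sigma_{v,j}$. Let $\mathbf n=\nabla\tilde\phi_v/\|\nabla\tilde\phi_v\|$. Since $\nabla\tilde\phi_v$ is $K$-Lipschitz, there is $\kappa\le KD$ such that, for $\pi,\pi'\in\Sigma$,
$$|\langle\mathbf n(\pi),\pi'-\pi\rangle|\le\tfrac\kappa2\|\pi-\pi'\|^2,\qquad\|\mathbf n(\pi)-\mathbf n(\pi')\|\le2\kappa\|\pi-\pi'\|.\tag{7}$$
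Choose $c_1$ so that $4\kappa\omega\le1$. Taking a nearest point of $\Sigma$, we can write every point within distance $2\omega$ as $\theta=\pi+u\mathbf n(\pi)$ with $|u|\le2\omega$. For two such representations, (7) gives
$$\langle\theta-\theta',\pi-\pi'\rangle\ge\tfrac12\|\pi-\pi'\|^2.$$
So the representation is unique, and $\pi$ is $2$-Lipschitz in $\theta$. By (7) again,
$$u'-u=\langle\mathbf n(\pi),\theta'-\theta\rangle+O(\kappa\|\theta'-\theta\|^2).$$
Hence $\nabla u=\mathbf n(\pi)$, which is $4\kappa$-Lipschitz. For small $c_1$, Taylor's formula also shows that $u$ has the sign of $\tilde\phi_v-j\varsigma$.

Fix a smooth function $\psi$ with $\psi(-1)=0$ and $0\le\psi'\le1$, such that $\psi'=1$ on $[-\frac34,\frac34]$ and $\psi'=0$ outside $(-1,1)$. Define $S_{v,j}=3Q\omega\,\psi(u/\omega)$ on the tube, and extend it by the corresponding constant on each side of $\Sigma$. Its gradient is bounded by $3Q$ and is $KD$-Lipschitz. There are $O(1/\omega)$ layers per node, so $\tilde G_v=\sum_jS_{v,j}$ lies in $[0,K]$. Let
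$$\tilde f_a=\tau+K_1\rho(w)-G_\emptyset-\sum_{\emptyset\ne v\preceq a}\tilde G_v.$$

**Stationary points.** Suppose that $a$ is inactive at $\theta$ and $\|\nabla\tilde f_a(\theta)\|\le1$. At most four tubes on the path contain $\theta$. So $K_1|w|/\rho(w)\le13Q$. A large absolute constant $K_1$ therefore forces $|w|\le1/(40Q)$. Consequently, $\partial_w\tilde\phi_v\ge0.9Q$ within distance $\omega$ of $\theta$.

For each tube containing $\theta$,
$$\nabla S_{v,j}(\theta)=\beta_{v,j}\nabla\tilde\phi_v(\theta)+O(\omega),\qquad\beta_{v,j}=\frac{3Q\psi'(u/\omega)}{\|\nabla\tilde\phi_v(\pi)\|}\in[0,4].$$
The implied constant does not depend on $c_1$.

If $v$ is open, then $\tilde\phi_v(\theta)$ is within $\varsigma/2$ of one of its layer levels. Changing $w$ by at most $\varsigma/(1.8Q)<3\omega/4$ reaches that level. For this layer, $\beta_{v,j}\ge3/1.01>2$.

Apply Lemma 3 to the coordinates other than $w$, with $\beta_v=\sum_j\beta_{v,j}$ and $\beta_\emptyset=b_0'(\phi_\emptyset)$. For small $c_1$, it gives
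$$\|\nabla\tilde f_a(\theta)\|\ge c/D-O(\omega)\ge c/(2D).$$
So (6) holds for the new instance after scaling.

**Workers.** Decompose $\tilde f_a$ as in (3), placing $K_1\rho(w)$ in $H$. Each of the six classes gives one function $P_i=\frac12\sum s_vS_{v,j}$ and one group of $\lfloor A/6\rfloor$ attackers. Define samples and rescale as before.

The Lipschitz constant has gained a factor $D$. We therefore take $\gamma=\delta L/(KD\alpha)$ and $n=\lfloor cR/(\log R)^{3/2}\rfloor$. The checks of Assumptions 1 and 2 are otherwise unchanged. A root evaluation still reveals at most one sample coordinate.

It remains to implement the attack. A local run that starts outside the worker's tubes does not move. Inside a tube, a gradient step changes only $u$, through a map $u\mapsto u-s_v\chi(u)$. The function $\chi\ge0$ is $\eta L$-Lipschitz and vanishes at $\pm\omega$. Since $\eta L\le1$, this map is nondecreasing and preserves $[-\omega,\omega]$.

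All $U$ steps thus lie on one normal segment and point in the same direction. For either value of $s_v$, the update is nonzero exactly when $\chi$ is nonzero at the starting point. A nonzero scalar therefore converts it into the update for $s_v=+1$. The responses are again independent of $a$, and Appendix D gives $N\ge cn\lambda^{-2}$.

Finally, consecutive step lengths have ratio in $[1-\eta L,1+\eta L]$. If $\eta LU\le1/8$, both updates have length between $7U/8$ and $e^{1/8}U$ times their common first step length. Their ratio lies in $[3/4,4/3]$. ∎

### F. Proof of Theorem 3

**(i)** We use an inexact proximal scheme, in the spirit of gradient sliding [17]. Write $f=H+P$, where now $H$ is the honest workers' contribution and $P$ is the attackers' contribution. The PS obtains $\nabla H$ without root evaluations, and $P$ is $\delta L$-smooth.

Start at $\theta^0=0$. At $\theta^k$, let $\hat g$ be the average of $B$ fresh values of $\delta\nabla F_m(\theta^k;z)$, with $m$ uniform among the attackers. The error $e_k=\hat g-\nabla P(\theta^k)$ satisfies
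$$\mathbb E\|e_k\|^2\le V:=\delta^2(\sigma_L^2+\sigma_G^2)/B.$$
The function
$$H(\theta)+\langle\hat g,\theta-\theta^k\rangle+\delta L\|\theta-\theta^k\|^2$$
is smooth. It is bounded below because $H\ge\inf f-P$. Gradient descent from $\theta^k$ therefore reaches, in finitely many rounds, a point $\theta^{k+1}$ with no larger value and with gradient norm at most $\varepsilon/4$.

Put $d_k=\theta^{k+1}-\theta^k$. Smoothness of $P$ and Young's inequality give
$$f(\theta^{k+1})\le f(\theta^k)-\frac{\delta L}4\|d_k\|^2+\frac{\|e_k\|^2}{\delta L},$$
$$\|\nabla f(\theta^{k+1})\|\le\frac\varepsilon4+\|e_k\|+3\delta L\|d_k\|.$$
Summing the first inequality and squaring the second yields
$$\frac1J\sum_{k=1}^J\mathbb E\|\nabla f(\theta^k)\|^2\le\frac{3\varepsilon^2}{16}+111V+\frac{108\delta L\Delta}J.$$
For $J=\lceil KR\rceil$ and $B=1+\lceil K\delta^2(\sigma_L^2+\sigma_G^2)/\varepsilon^2\rceil$, this is at most $\varepsilon^2/2$. By Markov's inequality, a uniformly chosen iterate succeeds.

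**(ii)** Run $J=\lceil16L\Delta/\varepsilon^2\rceil$ gradient steps of size $1/L$, with gradient errors at most $\varepsilon/2$. A step with error $e$ decreases $f$ by at least $(\|\nabla f\|^2-\|e\|^2)/(2L)$. Hence
$$\frac1J\sum_{k<J}\|\nabla f(\theta^k)\|^2\le\frac{3\varepsilon^2}8.\tag{8}$$
The honest workers' mean gradient has error at most $\delta\sigma_G/(1-\delta)\le\varepsilon/2$. So a uniformly chosen iterate succeeds.

**(iii)** Use the same $J$ steps, now averaging all workers' gradients. Replace an attacker's reported gradient by zero if its norm is at most $\varepsilon/(2\delta)$. Otherwise, orient it by a median-of-means test on the projections of its root gradients onto the reported line.

If every test is correct, the gradient error is at most $\varepsilon/2$, and (8) holds. This ideal trajectory depends neither on the root samples nor on the attack.

At each point of that trajectory, the tested projections have variance at most $\sigma_L^2$ and mean greater than $\varepsilon/(2\delta)$ in absolute value. Use $O(\log(2AJ))$ blocks of $O(1+\delta^2\sigma_L^2/\varepsilon^2)$ samples. By the Chebyshev and Hoeffding inequalities, each test then fails with probability at most $1/(8AJ)$.

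A union bound shows that the actual trajectory equals the ideal one with probability at least $7/8$, even though samples are reused. By (8), a uniformly chosen iterate fails with probability at most $1/8+3/8=1/2$. ∎
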